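# Random Fourier Features on Non-compact Symmetric Spaces: a short proof of the convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features are a standard way to approximate stationary kernels and to sample Gaussian processes. Azangulov, Smolensky, Terenin and Borovitskiy extended them to non-compact symmetric spaces. They proved that the resulting kernel estimator is unbiased, with a variance that is bounded on compact sets but unbounded on the whole space. Their proof rests on the theory of spherical functions, including the Helgason–Johnson classification of the bounded ones. In this work, we prove the full theorem using only the Iwasawa decomposition and Haar measure. One change of variables gives unbiasedness. A second shows that the supremum of the normalized second moment is at least its own square, which forces it to be infinite. We also determine how fast the variance grows, and give a short proof of the same authors' smoothness theorem for heat and Matérn kernels.

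## 1 Introduction

The random Fourier features of Rahimi and Recht (2007) approximate a stationary Euclidean kernel by an average of rank-one kernels. Yu and De Sa (2023) constructed unbiased features of this kind on hyperbolic space. Azangulov et al. (2024) did so on general symmetric spaces of non-compact type. The central guarantee for their method is their Theorem 8: the approximation converges at the Monte Carlo rate, uniformly on compact sets but not on the whole space.

Their proof draws on three results from harmonic analysis:

1. Unbiasedness comes from a product formula for spherical functions (Helgason, 1994, Chapter III, Theorem 1.1).
2. The variance is controlled by a spherical function with the complex parameter $-3i\rho$, using Harish-Chandra's description of such functions (Helgason, 2000, Chapter IV, Theorem 4.3).
3. This function is unbounded by the classification of Helgason and Johnson (1969).

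The third step carries most of the weight. The relevant half of that classification is usually proved from the asymptotics of spherical functions at infinity: see Narayanan et al. (2014) for a modern treatment.

We give a proof which cites none of these results and needs no complex parameters, Weyl group or asymptotics. On the diagonal, a single feature contributes a random variable with mean one. Its second moment $M(g)$ satisfies $\int_H M(ghg)\,\mathrm{d}h = M(g)^2$, so $\sup M \ge (\sup M)^2$. The variance must therefore either vanish identically or be unbounded, and it is easy to see that it does not vanish.

The ingredients are classical. Lemma 2 is a form of Harish-Chandra's change of variables formula (Helgason, 2000, Chapter I, §5), and we prove it with the usual cut-off function for integration on homogeneous spaces (Folland, 1995, Section 2.6). Lemma 3 is an instance of the functional equation of spherical functions. Its use here reflects the known fact that a bounded spherical function has supremum one (see Ferrari Ruffino, 2007, Corollary 3). Our contribution is the observation that these two identities, each proved here in a few lines, give the entire theorem.

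Section 2.3 and Section 3 are supplements, and the main proof does not depend on them. The former finds the growth rate of the optimal constant. The latter reproves the other theorem original to Azangulov et al. (2024), their Theorem 13.

**Notation.** We write $e$ for the identity of a group, and $\mathrm{d}h$ for the Haar probability measure of a compact group $H$. Fraktur letters denote Lie algebras, and $\mathfrak{a}^*$ is the real dual of $\mathfrak{a}$. The variance of a complex random variable is $\operatorname{Var} Z = \mathbb{E}|Z - \mathbb{E}Z|^2$.

### 1.1 Symmetric Spaces and the Iwasawa Decomposition

We work in the same generality as Azangulov et al. (2024).

**Assumption A.** *We have $X = G/H$, where $G$ is a connected non-compact semi-simple Lie group with finite center, and $H$ is a maximal compact subgroup.*

Fix an *Iwasawa decomposition* $G = NAH$ (Knapp, 2002, Chapter VI, §4). Thus multiplication $N \times A \times H \to G$ is a diffeomorphism, $\operatorname{Ad}(N)$ is unipotent, $\exp : \mathfrak{a} \to A$ is a group isomorphism, and $A$ normalizes $N$. Put $S = NA$, and define $a(g) \in \mathfrak{a}$ by $g \in N \exp(a(g)) H$.

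Let $\rho(Y) = \frac12 \operatorname{tr}(\operatorname{ad} Y|_{\mathfrak{n}})$ for $Y \in \mathfrak{a}$. This is the half-sum of the positive roots with multiplicity, and it is non-zero because $G$ is non-compact. For $\lambda \in \mathfrak{a}^*$, define
$$
\phi_\lambda(g) = e^{(i\lambda + \rho)(a(g))}, \qquad p(g) = |\phi_\lambda(g)|^2 = e^{2\rho(a(g))}.
$$
Since $A$ normalizes $N$, both $u = \phi_\lambda$ and $u = p$ satisfy
$$
u(sgh) = u(s)\,u(g), \qquad u(h) = 1, \qquad s \in S,\ g \in G,\ h \in H. \tag{1}
$$

The only other fact the main proof needs is the form of Haar measure in these coordinates.

**Result 1.** *The Haar measure $\mathrm{d}x$ of $G$ is left- and right-invariant. There is a right Haar measure $\mathrm{d}s$ on $S$ such that, for all continuous compactly supported $f$,*
$$
\int_G f(x)\,\mathrm{d}x = \int_H \int_S f(sh)\,p(s)^{-1}\,\mathrm{d}s\,\mathrm{d}h.
$$

*Proof.* Knapp (2002, Chapter VIII, §§2–4). We recall the reason in Appendix A. ∎

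### 1.2 Stationary Kernels and Their Random Features

Let $\mu_k$ be any finite non-negative measure on $\mathfrak{a}^*$, with total mass $\sigma^2 > 0$. The stationary kernel with *spectral measure* $\mu_k$ is
$$
k(g_1H, g_2H) = \int_{\mathfrak{a}^*} \pi^{(\lambda)}(g_2^{-1}g_1)\,\mathrm{d}\mu_k(\lambda), \qquad \pi^{(\lambda)}(g) = \int_H \phi_\lambda(hg)\,\mathrm{d}h. \tag{2}
$$
Its *random Fourier feature approximation* is
$$
k_L(g_1H, g_2H) = \frac{\sigma^2}{L} \sum_{l=1}^{L} \phi_{\lambda_l}(h_l g_1)\,\overline{\phi_{\lambda_l}(h_l g_2)}, \tag{3}
$$
where $\lambda_l \sim \mu_k/\sigma^2$ and $h_l \sim \mathrm{d}h$ are all independent. By (1), this depends on $g_1, g_2$ only through their cosets.

The estimator (3) is equation (15) of Azangulov et al. (2024), and (2) describes all kernels for which it is defined. Which stationary kernels have the form (2) is a separate question, for which those authors quote Yaglom (1961) and Helgason (2000). We neither use nor reprove those results. For us, the integral in (2) is the definition of $\pi^{(\lambda)}$.

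## 2 Convergence of Random Fourier Features

We now study the bias and variance of (3). Both are governed by averages over $H$, so we begin with these.

### 2.1 Two Averaging Identities

The first identity will determine the mean.

**Lemma 2.** *Let $F : G \to \mathbb{C}$ be continuous, with $F(sx) = p(s)F(x)$ for all $s \in S$ and $x \in G$. Then $\int_H F(hg)\,\mathrm{d}h = \int_H F(h)\,\mathrm{d}h$ for all $g \in G$.*

*Proof.* Rewrite both sides as integrals over $G$ and translate: see Appendix B. ∎

The second concerns the function
$$
M(g) = \int_H p(hg)^2\,\mathrm{d}h,
$$
which is the second moment of one term of the sum in (3) when $g_1 = g_2 = g$.

**Lemma 3.** *For all $g \in G$, we have $\int_H M(ghg)\,\mathrm{d}h = M(g)^2$.*

*Proof.* This follows from (1) and the invariance of $\mathrm{d}h$: see Appendix B. ∎

### 2.2 Bias and Variance

These identities suffice to prove Theorem 8 of Azangulov et al. (2024).

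**Theorem 4.** *Under Assumption A, the following hold.*

1. *For all $z, z' \in X$, we have $\mathbb{E}\,k_L(z,z') = k(z,z')$.*
2. *For every compact $U \subset X$ there is a $C_U > 0$ such that $\sqrt{\operatorname{Var} k_L(z,z')} \le C_U\,\sigma^2/\sqrt{L}$ for all $z, z' \in U$ and all $L$.*
3. *For every fixed $L$, we have $\sup_{z \in X} \operatorname{Var} k_L(z,z) = \infty$. In particular, $C_U$ cannot be bounded independently of $U$.*

*Proof.* The three parts follow from Lemma 2, continuity of $p$, and Lemma 3, respectively: see Appendix B. ∎

### 2.3 Growth of the Constant

Theorem 4 does not say how quickly $C_U$ grows with $U$. To find the rate, we apply Lemma 2 once more, to write $M$ as an average of norms in a finite-dimensional space. Equip $X$ with the metric induced by the Killing form, and $\mathfrak{a}$, $\mathfrak{a}^*$ with the corresponding norms.

**Proposition 5.** *There is a $c > 0$, depending only on $G$, such that the smallest admissible constant for the closed ball $U$ of radius $R$ about $eH$ satisfies*
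$$
c\,e^{2\|\rho\|R} - 1 \le C_U^2 \le e^{2\|\rho\|R}.
$$

*Proof.* Appendix B. ∎

The number of features needed for a fixed mean squared error throughout the ball therefore grows like $e^{2\|\rho\|R}$, for every spectral measure. The underlying estimate on $M$ is a special case of known sharp bounds for positive spherical functions (Schapira, 2008; Narayanan et al., 2014, Theorem 3.4). Our proof uses only linear algebra. The device of expressing $p$ through a finite-dimensional representation goes back to Harish-Chandra (1958).

As an example, take the hyperbolic plane of curvature $-1$ and a point $z = gH$ at distance $r$ from the origin. Then $p(hg)$ is the Poisson kernel of the disk at radius $t = \tanh(r/2)$, evaluated at a uniform angle. Its Fourier coefficients have moduli $t^{|j|}$ for $j \in \mathbb{Z}$. Hence $M(g) = (1+t^2)/(1-t^2) = \cosh r$, and $\operatorname{Var} k_L(z,z) = \sigma^4(\cosh r - 1)/L$.

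## 3 Heat and Matérn Kernels

Azangulov et al. (2024) establish the smoothness of their kernels through the spherical Fourier transform and bounds on Harish-Chandra's $c$-function. These tools can also be avoided, using the standard semigroup treatment of Bessel potentials (compare Strichartz, 1983; De Vito et al., 2021).

Let $n = \dim X$, let $\Delta$ be the Laplace–Beltrami operator, and let $\mathcal{P}$ be its heat kernel. Take $b = 0$ for the ordinary Laplacian. For the shifted Laplacian, take $b$ to be the bottom of the spectrum of $-\Delta$. Fix $z \in X$ and put $q_t = e^{bt}\,\mathcal{P}(t, \cdot, z)$. Up to positive constants, the heat and Matérn kernels with length scale $\kappa > 0$ and smoothness $\nu > 0$ are
$$
k^{\infty}(\cdot, z) = q_{\kappa^2/2}, \qquad k^{\nu}(\cdot, z) = \int_0^\infty t^{\nu - 1 + n/2}\,e^{-2\nu t/\kappa^2}\,q_t\,\mathrm{d}t. \tag{4}
$$
Let $W^\alpha$ be the Sobolev space of order $\alpha \ge 0$, namely the domain of $(1-\Delta)^{\alpha/2}$ in $L^2(X)$.

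**Theorem 6.** *For either Laplacian and all $\nu \in (0, \infty]$, the function $k^\nu(\cdot, z)$ lies in $W^\alpha$ whenever $0 \le \alpha < 2\nu + n/2$. It has continuous derivatives of every integer order $0 \le j < 2\nu$.*

*Proof.* The integral (4) converges absolutely in $W^\alpha$: see Appendix B. ∎

This contains Theorem 13 of Azangulov et al. (2024), which for finite $\nu$ covers $\alpha = \nu + n/2$ and $j < \nu$.

## 4 Conclusion

We proved the convergence theorem for random Fourier features on non-compact symmetric spaces by two changes of variables. The proof also explains the contrast with Euclidean space. There, $\rho = 0$ and the estimator is exact on the diagonal. Once it has positive variance at a single diagonal point, Lemma 3 makes its variance unbounded.

## Appendix A. Structural Facts

Result 1 holds for the following reason. Semi-simple groups are unimodular, so the pullback of $\mathrm{d}x$ under $(s,h) \mapsto sh$ is left-invariant in $s$ and right-invariant in $h$. It is therefore the product of a left Haar measure on $S$ with $\mathrm{d}h$. The product $\mathrm{d}s$ of Haar measures on $N$ and $A$ is right-invariant on $S = NA$, and left translation by $s$ scales it by $\det(\operatorname{Ad}(s)|_{\mathfrak{n}}) = p(s)$. Hence $p(s)^{-1}\mathrm{d}s$ is left-invariant.

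The next facts are used only for Proposition 5. Let $\mathfrak{a}_+$ be the closed positive Weyl chamber.

**Result 7.** *There is an inner product on $\mathfrak{g}$ for which $\operatorname{Ad}(h)$ is orthogonal for $h \in H$, and $\operatorname{ad} Y$ is symmetric for $Y \in \mathfrak{a}$. If $Y \in \mathfrak{a}_+$, the eigenvalues of $\operatorname{ad} Y$ are non-negative on $\mathfrak{n}$ and non-positive on $\mathfrak{n}^\perp$. Moreover, $G = H \exp(\mathfrak{a}_+) H$, and $\operatorname{dist}(eH, \exp(Y)H) = \|Y\|$ for all $Y \in \mathfrak{a}$.*

*Proof.* Knapp (2002, Chapter VI, §4 and Theorem 7.39) and Helgason (1978, Chapters IV and VI). ∎

## Appendix B. Proofs

**Proof of Lemma 2.** Choose a continuous compactly supported $w : S \to \mathbb{R}$ with $\int_S w\,\mathrm{d}s = 1$, and extend it to $G$ by $w(sh) = w(s)$. Since $\mathrm{d}s$ is right-invariant, $\int_S w(sy)\,\mathrm{d}s = 1$ for every $y \in G$. Result 1 and the hypothesis on $F$ give
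$$
\int_G w(xg)\,F(xg)\,\mathrm{d}x = \int_H F(hg) \int_S w(shg)\,\mathrm{d}s\,\mathrm{d}h = \int_H F(hg)\,\mathrm{d}h.
$$
The left-hand side does not depend on $g$, because $\mathrm{d}x$ is right-invariant. ∎

**Proof of Lemma 3.** Write $x \in G$ as $x = sh_0$ with $s \in S$ and $h_0 \in H$. By (1) and the invariance of $\mathrm{d}h$,
$$
\int_H p(xhg)^2\,\mathrm{d}h = p(s)^2 \int_H p(h_0hg)^2\,\mathrm{d}h = p(x)^2\,M(g).
$$
Now set $x = h'g$ and integrate over $h' \in H$. ∎

**Proof of Theorem 4.** Let $Z = \phi_\lambda(hg_1)\overline{\phi_\lambda(hg_2)}$, where $\lambda \sim \mu_k/\sigma^2$ and $h \sim \mathrm{d}h$ are independent. Its modulus $|Z| = \sqrt{p(hg_1)\,p(hg_2)}$ is bounded, and
$$
\mathbb{E}\,k_L(g_1H, g_2H) = \sigma^2\,\mathbb{E}Z, \qquad \operatorname{Var} k_L(g_1H, g_2H) = \frac{\sigma^4}{L}\operatorname{Var} Z. \tag{5}
$$

*Part 1.* Fix $\lambda$. By (1), the function $F(x) = \phi_\lambda(xg_1)\overline{\phi_\lambda(xg_2)}$ satisfies $F(sx) = p(s)F(x)$. Lemma 2 with $g = g_2^{-1}$, together with $\phi_\lambda(h) = 1$, gives
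$$
\int_H \phi_\lambda(hg_1)\overline{\phi_\lambda(hg_2)}\,\mathrm{d}h = \int_H \phi_\lambda(hg_2^{-1}g_1)\,\mathrm{d}h = \pi^{(\lambda)}(g_2^{-1}g_1). \tag{6}
$$
Integrating against $\mu_k$ yields $\sigma^2\,\mathbb{E}Z = k(g_1H, g_2H)$.

*Part 2.* Let $C_U$ be the maximum of the continuous positive function $(h, gH) \mapsto p(hg)$ on the compact set $H \times U$. If $g_1H, g_2H \in U$, then $|Z| \le C_U$, so $\operatorname{Var} Z \le C_U^2$. Apply (5).

*Part 3.* Take $g_1 = g_2 = g$. Then $Z = p(hg)$ has mean $\pi^{(\lambda)}(e) = 1$ by (6), so $\operatorname{Var} Z = M(g) - 1$.

Since $\rho \ne 0$, there is a $g$ with $p(g) \ne 1$. For this $g$, the continuous function $h \mapsto p(hg)$ differs from its mean at $h = e$, so it has positive variance. Thus $\sup M > 1$. By Lemma 3, $(\sup M)^2 \le \sup M$. Hence $\sup M = \infty$, and the claim follows from (5). ∎

**Proof of Proposition 5.** Let $m = \dim \mathfrak{n}$, and let $\tau = \bigwedge^m \operatorname{Ad}$ act on $\bigwedge^m \mathfrak{g}$, with the inner product induced by Result 7. Let $\omega$ be a unit vector spanning $\bigwedge^m \mathfrak{n}$. Then $\tau(s)\omega = p(s)\omega$ for $s \in S$, and $\tau(h)$ is orthogonal for $h \in H$. Writing $x = sh$, we obtain $\|\tau(x^{-1})\omega\| = 1/p(x)$.

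Apply Lemma 2 to $F(x) = p(xg)^2/p(x)$, translating by $g^{-1}$, and then replace $h$ by $h^{-1}$. This gives
$$
M(g) = \int_H \frac{\mathrm{d}h}{p(hg^{-1})} = \int_H \|\tau(g)\tau(h)\omega\|\,\mathrm{d}h.
$$
For $Y \in \mathfrak{a}$, the operator $\tau(\exp Y)$ is symmetric and multiplies $\omega$ by $e^{2\rho(Y)}$. Projecting onto $\omega$, we get
$$
M(\exp Y) \ge c\,e^{2\rho(Y)}, \qquad c = \int_H |\langle \tau(h)\omega, \omega\rangle|\,\mathrm{d}h.
$$
Here $c > 0$, since the integrand is continuous and equals one at $h = e$. Choose $Y$ with $\|Y\| = R$ and $\rho(Y) = \|\rho\|R$. Since $\operatorname{Var} Z = M - 1$ on the diagonal, the lower bound follows.

The eigenvalues of $\tau(\exp Y)$ are the exponentials of sums of $m$ eigenvalues of $\operatorname{ad} Y$, counted with multiplicity. For $Y \in \mathfrak{a}_+$, the largest such sum is $2\rho(Y)$ by Result 7, so $M(\exp Y) \le e^{2\rho(Y)}$. Since $M$ is $H$-bi-invariant, Result 7 gives $M(g) \le e^{2\|\rho\|R}$ whenever $gH \in U$. By Cauchy–Schwarz, for $g_1H, g_2H \in U$,
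$$
\operatorname{Var} Z \le \int_H p(hg_1)\,p(hg_2)\,\mathrm{d}h \le \sqrt{M(g_1)M(g_2)} \le e^{2\|\rho\|R},
$$
which is the upper bound. ∎

**Proof of Theorem 6.** The operator $D = -\Delta - b$ is self-adjoint and non-negative, and $\|f\|_\alpha = \|(1+D)^{\alpha/2}f\|_{L^2}$ is an equivalent norm on $W^\alpha$. We use three facts valid on every connected complete Riemannian manifold (Chavel, 1984; Grigor'yan, 2009; Strichartz, 1983).

* The functions $q_t$ are positive and smooth, with $q_{t+t'} = e^{-tD}q_{t'}$ and $\|q_{t/2}\|_{L^2}^2 = e^{bt}\,\mathcal{P}(t,z,z)$.
* As $t \to 0$, we have $\mathcal{P}(t,z,z) = O(t^{-n/2})$.
* If $\alpha > j + n/2$, then $W^\alpha$ embeds continuously into $C^j(X)$, with the topology of locally uniform convergence of derivatives.

By the spectral theorem, for all $t > 0$ and $\alpha \ge 0$,
$$
\|q_t\|_\alpha \le \|q_{t/2}\|_{L^2}\,\sup_{r \ge 0}\,(1+r)^{\alpha/2}e^{-tr/2} < \infty.
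$$
This settles $\nu = \infty$.

For $t \le 1$ we have $1 + r \le (1+tr)/t$, so the right-hand side is $O(t^{-n/4 - \alpha/2})$. For $t \ge 1$ we have $\|q_t\|_\alpha \le \|q_1\|_\alpha$. The integral (4) therefore converges absolutely in $W^\alpha$ when $\nu + n/4 - \alpha/2 > 0$, that is, when $\alpha < 2\nu + n/2$.

Given $j < 2\nu$, choose such an $\alpha$ with $\alpha > j + n/2$. As $\varepsilon \to 0$, the integrals over $[\varepsilon, 1/\varepsilon]$ converge in $C^j(X)$. By monotone convergence, their pointwise limit is $k^\nu(\cdot, z)$. ∎
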